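# Exact List Sizes for the Recovery of Localization Errors in Generic Rigid Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no agent of a sensor network is known to be correctly localized, inter-agent measurements cannot guarantee unique recovery once about half of the agents have errors. We determine exactly how much ambiguity remains beyond this point. Consider $n$ agents at generic positions in $\mathbb R^d$, $d\ge2$, at least $k<n$ of which are correctly localized. For linearized distance measurements in an infinitesimally rigid network and $k\ge d$, the worst-case number of error vectors consistent with the data is $\lfloor(2n-2d)/(2k-2d+1)\rfloor$. For exact distances in a globally rigid network and $k\ge d+1$, it is $\lfloor(n-d)/(k-d)\rfloor$. For bearings in an infinitesimally bearing rigid network and $k\ge2$, it is $\lfloor(dn-d-2)/(dk-d-1)\rfloor$. The linearized bounds persist under bounded noise, with a network-dependent error constant. Genericity cannot be replaced by the absence of collinear triples: for each fixed $k\ge2$, there are planar configurations without such triples whose linearized lists have size $\Omega(n^{3/2})$.

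## I. INTRODUCTION

Vehicles that estimate their own positions can check those estimates against the distances or bearings they measure to one another. This check matters most during events such as satellite signal spoofing, which can affect most of a network at once. It is therefore natural to ask what the measurements reveal when the correctly localized agents are a minority and their identities are unknown.

Khan and Hwang [1] formulated error correction without known anchors as block-sparse recovery. For an infinitesimally rigid network of $n$ agents, they proved that the linearized measurements determine the errors if fewer than $(n-\tilde s)/2$ agents are affected. Here $\tilde s=1$ for bearings and planar distances, while for distances in $\mathbb R^3$ it is the largest number of collinear agents. Algorithms for this formulation were developed further in [2], [3]. In coding theory, the standard way past such a barrier is *list decoding* [4], in which the decoder returns a few candidates that must include the truth. The optimal trade-off between list size and errors is known for generic Reed–Solomon codes [5], [6]. Those results do not apply here, because geometry dictates the measurement matrix.

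Rigidity theory gives partial answers. Our upper bounds for linearized planar distances and for bearings are consequences of the theorems of Laman [7], Lovász and Yemini [8], and Whiteley [9], and we claim no novelty for those two inequalities. If rigid motions are treated merely as affine maps, the scene analysis theorem of [9] bounds the list size by $(n-d-2)/(k-d-1)$ when $k\ge d+2$ agents are correct. This is asymptotically right for large $k$, but it is not exact and gives nothing for $k=d$ or $d+1$. A recent preprint [10] announces a proof of Graver's maximality conjecture. Together with [11] and Fogelsanger's theorem [12], it offers another route to our linearized upper bound for $d=3$. We do not use it.

In this paper, we find the exact worst-case list size of generic rigid networks in every dimension $d\ge2$, for both linearized and exact measurements. The generic case of [1, Thm. 1] corresponds to lists of size one. The main observation is that only two coordinates of a rigid motion are needed to obtain the sharp count. The resulting lemma is close to a combination of scene analysis [9] with the Laman theorem for matroids of Develin, Martin and Reiner [13], and we prove it directly. The count is strong enough to imply both Laman's sufficient condition and Gluck's theorem on triangulated spheres [14]. For exact distances, we combine the same method with a theorem of Connelly [15].

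Sections II and III describe the model and the list decoding problem. Section IV solves the linearized problem. Section V treats noise, exact measurements and non-generic configurations, and Section VI evaluates the formulas for a small network.

*Notation:* The $i$th block of $\mathbf v\in\mathbb R^{dn}$ is $\mathbf v[i]\in\mathbb R^d$, and $\|\mathbf v\|_{2,0}$ is the number of non-zero blocks. The vector $\mathbf v_X$ keeps the blocks indexed by $X$ and sets the others to zero. The matrix $J$ rotates $\mathbb R^2$ by a right angle.

## II. PROBLEM FORMULATION

### A. Sensor Network Model

The network is a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$ and positions $\mathbf p[i]\in\mathbb R^d$, where $d\ge2$ and $n\ge d+1$. A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. This holds with probability one when $\mathbf p$ has a density. A rotation with rational entries preserves genericity, and such rotations are dense among all rotations by the Cayley transform.

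### B. Position Estimates

The agents hold estimates $\hat{\mathbf p}$, and the error vector is $\mathbf x=\mathbf p-\hat{\mathbf p}$. We assume only that at least $k$ blocks of $\mathbf x$ vanish, so there are at most $s=n-k$ errors. An adversary who knows $\mathbf p$ may choose their locations and values.

### C. Distance and Bearing Measurements

Let $\Phi(\mathbf p)$ collect, over the edges $ij\in\mathcal E$, either the values $\frac12\|\mathbf p[i]-\mathbf p[j]\|_2^2$ or the unit vectors along $\mathbf p[i]-\mathbf p[j]$. Its Jacobian $\mathbf R$ is the rigidity matrix. A *motion* is a map of the form

$$
f(\xi)=S\xi+t\ \text{ with } S^\top=-S\quad\text{(distances)},\qquad f(\xi)=\theta\xi+t\ \text{ with }\theta\in\mathbb R\quad\text{(bearings)}.
$$

For each motion $f$, the vector with blocks $f(\mathbf p[i])$ lies in $\ker\mathbf R$. The network is *infinitesimally rigid* if these vectors form the whole kernel. In the distance model, it is *globally rigid* if every $\mathbf q$ with $\Phi(\mathbf q)=\Phi(\mathbf p)$ is the image of $\mathbf p$ under an isometry.

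## III. LIST DECODING PROBLEM

In the linearized model of [1], the decoder knows $\mathbf R$ and observes $\mathbf R\mathbf x$. The explanations of this observation form the list

$$
\mathcal L_k(\mathbf x)=\{\hat{\mathbf x}:\ \mathbf R\hat{\mathbf x}=\mathbf R\mathbf x,\ \|\hat{\mathbf x}\|_{2,0}\le n-k\}.
$$

With exact measurements, the corresponding list is

$$
\mathcal L^{\rm ex}_k(\hat{\mathbf p})=\{\mathbf q:\ \Phi(\mathbf q)=\Phi(\mathbf p),\ \|\mathbf q-\hat{\mathbf p}\|_{2,0}\le n-k\}.
$$

Let $\Lambda(k)$ and $\Lambda^{\rm ex}(k)$ be the suprema of their sizes over $\mathbf x$ and $\hat{\mathbf p}$, respectively. All members of a list produce the same data, so these numbers limit every recovery method.

We say that a map $f$ *matches* $\mathbf x$ on $X\subseteq\mathcal V$ if $f(\mathbf p[i])=\mathbf x[i]$ for all $i\in X$. In a generic infinitesimally rigid network, the members of $\mathcal L_k(\mathbf x)$ correspond bijectively to the motions that match $\mathbf x$ on at least $k$ agents.

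A non-zero skew-symmetric matrix has rank at least two. Hence a distance motion is determined by its values at $d$ affinely independent points. A bearing motion is determined by its values at two points. For $k\ge d$ and $k\ge2$, respectively, the linearized list can therefore be computed by solving $\binom nd$ or $\binom n2$ small linear systems. For smaller $k$, we have $\Lambda(k)=\infty$.

## IV. CONDITIONS FOR LIST DECODABILITY

### A. Upper Bounds

We begin with two elementary lemmas. The first differentiates a field of null vectors, a known device in rigidity theory (see, e.g., [16]).

**Lemma 1.** *Let the entries of a matrix $A(u)$ be polynomials in $u$ with rational coefficients, and let $u_0$ be generic. If $A(u_0)\xi=0$ and $\omega^\top A(u_0)=0$, then $\omega^\top\frac{\partial A}{\partial u_j}(u_0)\,\xi=0$ for every $j$.*

*Proof.* A minor that vanishes at $u_0$ vanishes identically, so $A$ has constant rank near $u_0$. By Cramer's rule, $\xi$ extends to a smooth local solution of $A(u)\xi(u)=0$. Differentiate at $u_0$ and multiply by $\omega^\top$. ∎

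**Lemma 2.** *Let $W\ne\{0\}$ be a linear space of tuples $(\omega_a)_{a\in I}$ of vectors, with $I$ finite, and let $\lambda_a\in\mathbb R^m$ for $a\in I$. Suppose that $W$ is invariant under each map $(\omega_a)\mapsto(\lambda_{aj}\omega_a)$, $1\le j\le m$. Then some non-zero tuple in $W$ is supported on indices that share one value of $\lambda_a$.*

*Proof.* The space is invariant under $(\omega_a)\mapsto(P(\lambda_a)\omega_a)$ for every polynomial $P$. Take a tuple with $\omega_b\ne0$. Choose $P$ equal to $1$ at $\lambda_b$ and to $0$ at the other values among the $\lambda_a$. ∎

The next lemma contains the main count.

**Lemma 3.** *Let $c\ge1$ and $e\ge0$, and let $(h_i,z_i)\in\mathbb R^c\times\mathbb R^e$, $i\in\mathcal V$, be a generic configuration. Consider $L\ge2$ distinct maps*

$$f_a(h,z)=\theta_ah+B_az+t_a,\qquad \theta_a\in\mathbb R,\quad B_a\in\mathbb R^{c\times e},\quad t_a\in\mathbb R^c .$$

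*Suppose that vectors $y_i\in\mathbb R^c$ and sets $X_a\subseteq\mathcal V$ satisfy $f_a(h_i,z_i)=y_i$ for all $i\in X_a$. Then, with $D=c(e+1)+1$,*

$$\sum_{a=1}^L\big(c|X_a|-D\big)\le cn-D-1.$$

*Proof.* Regard

$$\theta_ah_i+B_az_i+t_a-y_i=0\qquad(1\le a\le L,\ i\in X_a)\tag{1}$$

as $c\sum_a|X_a|$ linear equations in the $cn+LD$ unknowns $y_i,\theta_a,B_a,t_a$. We show that these equations are independent.

Their left null space $W$ consists of the families $\omega_{ai}\in\mathbb R^c$, with $\omega_{ai}=0$ for $i\notin X_a$, such that

$$\sum_a\omega_{ai}=0\quad\text{for each } i,\tag{2}$$

$$\sum_i\omega_{ai}=0,\qquad\sum_i\omega_{ai}z_i^\top=0,\qquad\sum_i\omega_{ai}^\top h_i=0\quad\text{for each } a.\tag{3}$$

Suppose that $W\neq\{0\}$.

*Step 1.* Apply Lemma 1 to the given solution of (1), differentiating in the coordinates of $h_i$. This gives $\sum_a\theta_a\omega_{ai}=0$ for every $\omega\in W$ and every $i$. Thus $(\theta_a\omega_{ai})$ satisfies (2). It also satisfies (3), since each condition there involves a single $a$. By Lemma 2, some non-zero $\omega\in W$ is supported on a set $I$ of indices with a common value $\theta_a=\theta$.

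*Step 2.* Consider the scalar system

$$b_a^\top z_i+\tau_a-u_i=0\qquad(a\in I,\ i\in X_a)\tag{4}$$

in the unknowns $b_a,\tau_a,u_i$. Its left null space $Z$ consists of the scalar families $(\zeta_{ai})_{a\in I}$, with $\zeta_{ai}=0$ for $i\notin X_a$, such that

$$\sum_{a\in I}\zeta_{ai}=0\ \text{ for each } i,\qquad \sum_i\zeta_{ai}=0\ \text{ and }\ \sum_i\zeta_{ai}z_i=0\ \text{ for each } a.$$

Each of the $c$ coordinates of $\omega$ belongs to $Z$, so $Z\ne\{0\}$.

For $a\in I$ and $i\in X_a$, we have $B_az_i+t_a=y_i-\theta h_i$. The $r$th row of this identity is a solution of (4). Applying Lemma 1 in the $j$th coordinate of $z_i$ gives

$$\sum_{a\in I}(B_a)_{rj}\,\zeta_{ai}=0\qquad\text{for all }\zeta\in Z\text{ and all } i,r,j.$$

Hence $Z$ is invariant under multiplication by each entry of $B_a$. By Lemma 2, some non-zero $\zeta\in Z$ is supported on a set $I'\subseteq I$ on which $B_a$ is constant. (If $e=0$, take $I'=I$.)

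The maps indexed by $I'$ differ by non-zero constants, so their sets $X_a$ are pairwise disjoint. The condition $\sum_a\zeta_{ai}=0$ then forces $\zeta=0$, a contradiction. Therefore $W=\{0\}$.

*Step 3.* The solution space of (1) thus has dimension $cn+LD-c\sum_a|X_a|$. It contains a $D$-dimensional space of solutions in which all $L$ maps coincide. It also contains the given solution, in which they do not. Its dimension is therefore at least $D+1$, which is the stated inequality. ∎

**Proposition 1.** *Let $\mathbf p$ be generic, and let $L\ge2$ distinct motions $f_a$ match $\mathbf x$ on sets $X_a$. Then*

$$\sum_a\big(2|X_a|-2d+1\big)\le 2n-2d\qquad\text{(distances)},\tag{5}$$

$$\sum_a\big(d|X_a|-d-1\big)\le dn-d-2\qquad\text{(bearings)}.\tag{6}$$

*Proof.* Inequality (6) is Lemma 3 with $c=d$ and $e=0$.

For (5), note that when $a\ne b$, the vectors $w$ with $w^\top(f_a-f_b)\equiv0$ form a proper subspace of $\mathbb R^d$. Change coordinates by a rational rotation whose first row avoids all these subspaces. The configuration remains generic, and the first components of the $f_a$ are now distinct functions.

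Write points as $(h,z)\in\mathbb R^2\times\mathbb R^{d-2}$. The upper left $2\times2$ block of a skew-symmetric matrix is a multiple of $J$. The first two components of $f_a$ therefore have the form $\theta_aJh+B_az+t_a$. After multiplication by $J^{-1}$, they are distinct maps of the kind in Lemma 3, with $c=2$, $e=d-2$ and $D=2d-1$. Take $y_i$ to be $J^{-1}$ times the first two components of $\mathbf x[i]$. Lemma 3 then gives (5). ∎

### B. Error Vectors Attaining the Bounds

We first construct extremal errors for bearing motions.

**Lemma 4.** *Let $h_1,\dots,h_n$ be a generic configuration in $\mathbb R^c$, and let $c,k,L\ge2$ satisfy $L(ck-c-1)\le cn-c-2$. There are vectors $y_i$ and $L$ distinct maps $f_a(h)=\theta_ah+t_a$, each of which satisfies $f_a(h_i)=y_i$ for at least $k$ indices $i$.*

*Proof.* Write $L-2=cq+r$ with $0\le r<c$. Since $n$ is an integer, the hypothesis gives

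$$n\ge L(k-1)+1-q.\tag{7}$$

We introduce maps with distinct slopes $\theta_a$ and assign $k$ agents to each. Whenever a new agent $i$ is assigned to $f_a$, we set $y_i=f_a(h_i)$.

*The first two maps.* Choose agents $u,v,w$. Let $f_1=0$ and $f_2(h)=h-h_w$. Assign $u,w$ to $f_1$ and $v,w$ to $f_2$, and give each map $k-2$ further new agents. This uses $2k-1$ agents. The vectors

$$\beta=h_v-h_u,\qquad \eta=y_v-y_u=h_v-h_w$$

are linearly independent.

*Chains of $c$ maps.* Repeat the following step $q$ times. Put $w_0=u$ and $w_c=v$, and take new agents $w_1,\dots,w_{c-1}$. The vectors $b_j=h_{w_j}-h_{w_{j-1}}$ form a basis, so $\eta=\sum_{j=1}^c\vartheta_jb_j$ for unique scalars $\vartheta_j$. Define

$$y_{w_j}=y_{w_{j-1}}+\vartheta_jb_j.$$

At $j=c$, this agrees with the existing value $y_v$. The map $h\mapsto y_{w_{j-1}}+\vartheta_j(h-h_{w_{j-1}})$ takes the prescribed values at $w_{j-1}$ and $w_j$. Give it $k-2$ further new agents. The step adds $c$ maps and $c(k-1)-1$ agents.

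We check that the slopes remain distinct. Let $K$ be the field generated by the coordinates of the agents used before this step. All earlier slopes lie in $K$, and the $\vartheta_j$ are rational functions over $K$ of $h_{w_1},\dots,h_{w_{c-1}}$.

These functions attain every value $\vartheta^*\in\mathbb R^c$ with distinct entries. Indeed, $\vartheta^*$ and the all-ones vector $\mathbf 1$ are independent. Hence some invertible matrix $M$ satisfies $M\mathbf 1=\beta$ and $M\vartheta^*=\eta$, and its columns are an admissible choice of the $b_j$. No $\vartheta_j$ is therefore identically equal to another one or to an earlier slope. Since the new coordinates are algebraically independent over $K$, the actual slopes are distinct.

*The remaining maps.* Add $r$ maps $h\mapsto y_u+\theta(h-h_u)$ with unused slopes. Assign $u$ and $k-1$ new agents to each.

The total number of agents used is

$$2k-1+q\big(c(k-1)-1\big)+r(k-1)=L(k-1)+1-q,$$

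which is at most $n$ by (7). The remaining $y_i$ are arbitrary. ∎

**Theorem 1.** *Let $\mathbf p$ be generic and the network infinitesimally rigid for the measurements considered.*

1. *For distances and $d\le k\le n-1$,*
$$\Lambda(k)=\left\lfloor\frac{2n-2d}{2k-2d+1}\right\rfloor .$$
2. *For bearings and $2\le k\le n-1$,*
$$\Lambda(k)=\left\lfloor\frac{dn-d-2}{dk-d-1}\right\rfloor .$$

*Proof.* Let $L$ be the stated value, which is at least $1$ because $k\le n-1$. Proposition 1 gives $\Lambda(k)\le L$. The reverse inequality is trivial if $L=1$, so assume $L\ge2$. For bearings it is Lemma 4. For planar distances, multiply the maps and vectors of Lemma 4 by $J$.

For distances with $d\ge3$, we use coning (cf. [17]). Fix a set $\mathcal A$ of $d-2$ agents, one of which has position $o$. Their affine hull has dimension $d-3$. Let $Q$ be a $3\times d$ matrix whose rows are orthonormal and orthogonal to this hull. By the Gram–Schmidt process, its entries can be chosen algebraic over the coordinates of $\mathcal A$. Put $\pi(\xi)=Q(\xi-o)$.

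The coordinates of the points $\pi(\mathbf p[i])$, $i\notin\mathcal A$, are algebraically independent. Each such point is therefore a non-zero multiple of $(h_i,1)$, where the $h_i$ form a generic planar configuration. Apply Lemma 4 to it with $c=2$, replacing $n$ and $k$ by $n-d+2$ and $k-d+2$. The hypothesis becomes $L(2k-2d+1)\le2n-2d$, which holds. We obtain maps $f_a(h)=\theta_ah+t_a$ and matched sets $X_a$. Define

$$w_a=(t_a,-\theta_a)\in\mathbb R^3,\qquad g_a(\xi)=Q^\top\big(w_a\times\pi(\xi)\big).$$

The $g_a$ are distinct distance motions, and they vanish on $\mathcal A$. Moreover,

$$f_a(h)=f_b(h)\iff w_a-w_b\in\operatorname{span}\{(h,1)\}.\tag{8}$$

Thus $g_a(\mathbf p[i])=g_b(\mathbf p[i])$ for $i\in X_a\cap X_b$. We can consequently define $\mathbf x$ so that each $g_a$ matches it on $X_a\cup\mathcal A$, a set of at least $k$ agents. ∎

**Remark 1.** Solving for $s=n-k$ in the ranges of Theorem 1 shows that lists of size $L$ suffice if and only if

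$$s<\frac{L}{L+1}(n-d)+\frac12\quad\text{(distances)},\qquad s<\frac{L}{L+1}\Big(n-1-\frac2d\Big)+\frac1d\quad\text{(bearings)}.\tag{9}$$

For $L=1$ and $d\in\{2,3\}$, these are the bounds of [1, Thm. 1] for generic configurations.

**Remark 2.** No choice of graph or of distinct, affinely spanning positions improves (9) by more than one error. For distances, take $L+1$ distinct infinitesimal rotations about a $(d-2)$-dimensional flat containing $d-1$ agents. Give each rotation $k-d+1$ further agents of its own. This produces $L+1$ candidates unless $s<\frac L{L+1}(n-d+1)$. For bearings, scalings about one agent give the necessary condition $s<\frac L{L+1}(n-1)$. Both thresholds exceed those in (9) by less than one.

### C. A Consequence for Rigidity

Inequality (5) also gives a way to verify the rigidity hypothesis of Theorem 1.

**Proposition 2.** *Suppose that $\mathcal G$ contains a family of $2n-2d+1$ cliques of size $d$, in which every non-empty subfamily covering $j$ vertices has at most $2j-2d+1$ members. Then every generic realization of $\mathcal G$ in $\mathbb R^d$ is infinitesimally rigid for distances.*

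*Proof.* Let $\mathbf v\in\ker\mathbf R$. A simplex is infinitesimally rigid, so on each clique $\mathbf v$ is matched by a motion. Group the cliques by their motions, and let $X_a$ be the set covered by group $a$. If there are at least two groups, then

$$2n-2d+1\le\sum_a(2|X_a|-2d+1)\le2n-2d$$

by (5), which is impossible. So there is a single motion. By the counting hypothesis, the family covers all $n$ vertices. ∎

For $d=2$, this is Laman's sufficient condition [7]. For $d=3$, the $2n-5$ bounded faces of a plane triangulation satisfy the hypothesis by Euler's formula, which gives Gluck's theorem [14].

## V. ROBUSTNESS GUARANTEES

### A. Measurement Noise and Imperfect Estimates

Given an observation $\mathbf z$ and $\epsilon,\kappa\ge0$, let $\mathcal N$ be the set of vectors $\hat{\mathbf x}$ that satisfy $\|\mathbf z-\mathbf R\hat{\mathbf x}\|_2\le\epsilon$ and have at least $k$ blocks of norm at most $\kappa$.

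**Theorem 2.** *Under the hypotheses of either part of Theorem 1, there is a constant $C=C(\mathcal G,\mathbf p)$ such that, for all $\mathbf z,\epsilon,\kappa$, the set $\mathcal N$ is covered by $\Lambda(k)$ Euclidean balls of radius $C(\epsilon+\kappa)$. The number of balls cannot be reduced in general.*

*Proof.* Put $\delta=\epsilon+\kappa$. All implied constants depend only on $\mathcal G$ and $\mathbf p$. We may assume that $\mathcal N$ contains a vector $\mathbf x$.

For each $\hat{\mathbf x}\in\mathcal N$, choose a set $X$ of $k$ blocks of norm at most $\kappa$. Since $\|\mathbf R(\mathbf x-\hat{\mathbf x})\|_2\le2\epsilon$, there is $\mathbf v\in\ker\mathbf R$ with

$$\|\mathbf x-\hat{\mathbf x}-\mathbf v\|_2=O(\epsilon).$$

Hence $\mathbf x$ is within $O(\delta)$ of the subspace $U_X=\ker\mathbf R+\{\mathbf u:\mathbf u_X=\mathbf 0\}$.

Let $U$ be the intersection of the subspaces $U_X$ that occur. The functions $\operatorname{dist}(\cdot,U)$ and $\sum_X\operatorname{dist}(\cdot,U_X)$ are both norms on $\mathbb R^{dn}/U$, so they are equivalent. Only finitely many families of sets $X$ are possible, so the equivalence constant is uniform. Thus some $\mathbf x'\in U$ satisfies $\|\mathbf x-\mathbf x'\|_2=O(\delta)$.

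For $\hat{\mathbf x},X,\mathbf v$ as above, choose $\mathbf v'\in\ker\mathbf R$ with $(\mathbf x'-\mathbf v')_X=\mathbf 0$. Then $\|(\mathbf v-\mathbf v')_X\|_2=O(\delta)$. Restriction to $X$ is injective on $\ker\mathbf R$ by Section III, so $\|\mathbf v-\mathbf v'\|_2=O(\delta)$. Therefore $\hat{\mathbf x}$ is within $O(\delta)$ of $\mathbf x'-\mathbf v'$, which is one of the at most $\Lambda(k)$ members of $\mathcal L_k(\mathbf x')$.

The case $\epsilon=\kappa=0$ shows that $\Lambda(k)$ balls can be necessary. ∎

### B. Linearization Error

We now remove the linearization, so that errors of any magnitude are modeled exactly. An *equilibrium stress* of a graph $H$ at $\mathbf p$ is a symmetric matrix $\Omega$ with zero row sums, whose off-diagonal entries vanish outside the edges of $H$, and which satisfies $\sum_j\Omega_{ij}\mathbf p[j]=0$ for all $i$.

**Lemma 5** (Connelly [15]; see also [18, Thm. 2.16]). *If $\mathbf p$ is generic and $\mathbf q\in\mathbb R^{dn}$ has the same edge lengths on $H$, then every equilibrium stress of $H$ at $\mathbf p$ is an equilibrium stress at $\mathbf q$.*

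**Proposition 3.** *Let $\mathbf p$ be generic, and let distinct isometries $g_a(\xi)=Q_a\xi+t_a$, $1\le a\le L$, match $\hat{\mathbf p}$ on sets $X_a$ with $|X_a|\ge d$. Then*

$$\sum_a\big(|X_a|-d\big)\le n-d.$$

*Proof.* Let $e_1$ be the first coordinate vector. After a rational rotation of coordinates, we may assume that $Q_ae_1\neq Q_be_1$ whenever $Q_a\ne Q_b$. Write $\mathbf p[i]=(h_i,z_i)\in\mathbb R\times\mathbb R^{d-1}$. For $|X|\ge d$, the space

$$N(X)=\Big\{\zeta\in\mathbb R^n:\ \zeta_i=0\text{ for }i\notin X,\quad\sum_i\zeta_i=0,\quad\sum_i\zeta_iz_i=0\Big\}$$

has dimension $|X|-d$. Each $N(X_a)$ lies in $N(\mathcal V)$. It therefore suffices to prove that

$$Z=\Big\{(\zeta_a)\in\prod_aN(X_a):\ \sum_a\zeta_a=0\Big\}$$

is the zero space.

The space $Z$ has a basis with entries in the field generated by the coordinates of the $z_i$. Let $(\zeta_a)$ be a member of this basis, and put $\sigma_a=\sum_j\zeta_{aj}h_j$. By genericity, $\sigma_a\ne0$ whenever $\zeta_a\ne0$. We have

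$$\sum_j\zeta_{aj}\mathbf p[j]=\sigma_ae_1,\qquad\sum_j\zeta_{aj}\hat{\mathbf p}[j]=\sigma_aQ_ae_1.\tag{10}$$

Let $H$ join two agents when some $X_a$ contains both, and set

$$\Omega=\sum_{a:\,\zeta_a\ne0}\frac{\zeta_a\zeta_a^\top}{\sigma_a}.$$

This matrix is symmetric, has zero row sums, and vanishes off the diagonal outside the edges of $H$. By (10),

$$\sum_j\Omega_{ij}\mathbf p[j]=\sum_a\zeta_{ai}e_1=0,$$

so $\Omega$ is an equilibrium stress at $\mathbf p$. Since the $g_a$ are isometries, $\hat{\mathbf p}$ has the same edge lengths on $H$ as $\mathbf p$. Lemma 5 and (10) give

$$0=\sum_j\Omega_{ij}\hat{\mathbf p}[j]=\sum_a\zeta_{ai}Q_ae_1\qquad\text{for every } i.$$

The last expression is linear in $(\zeta_a)$, so it vanishes on all of $Z$. Hence $Z$ is invariant under multiplication by each coordinate of $Q_ae_1$.

If $Z\neq\{0\}$, Lemma 2 gives a non-zero element supported on indices with a common matrix $Q_a$. The corresponding isometries differ by non-zero translations, so their sets $X_a$ are disjoint. This contradicts $\sum_a\zeta_a=0$. ∎

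**Theorem 3.** *Let $\mathbf p$ be generic.*

1. *For distances in a globally rigid network and $d+1\le k\le n$,*
$$\Lambda^{\rm ex}(k)=\left\lfloor\frac{n-d}{k-d}\right\rfloor .$$
2. *For bearings in an infinitesimally rigid network and $2\le k\le n-1$, we have $\Lambda^{\rm ex}(k)=\Lambda(k)$.*

*Proof.* 1) By global rigidity, every list member is an isometric image of $\mathbf p$. Proposition 3 gives the upper bound.

For the lower bound, we fold the configuration repeatedly. Let $L=\lfloor(n-d)/(k-d)\rfloor$ and

$$X_a=\{(a-1)(k-d)+1,\ \dots,\ a(k-d)+d\},\qquad1\le a\le L.$$

These sets have size $k$, and consecutive ones share $d$ agents. Let $r_a$ be the reflection in the hyperplane through the agents of $X_a\cap X_{a+1}$. Put $g_1=\mathrm{id}$ and $g_{a+1}=g_a\circ r_a$. If $i\in X_a\cap X_b$ with $a<b$, then $r_a,\dots,r_{b-1}$ all fix $\mathbf p[i]$. We can therefore define $\hat{\mathbf p}$ so that each $g_a$ matches it on $X_a$.

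Suppose that $g_a=g_b$ for some $a<b$. Then $b\ge a+2$ and $r_{b-1}=(r_a\circ\cdots\circ r_{b-2})^{-1}$. Let $m$ be the last agent of $X_{b-1}$. The right-hand side, and hence the mirror of $r_{b-1}$, is defined over the field generated by the coordinates of agents $1,\dots,m-1$. This mirror contains $\mathbf p[m]$, contrary to genericity. The $L$ isometries are thus distinct, and so are the resulting images of $\mathbf p$.

2) If $\Phi(\mathbf q)=\Phi(\mathbf p)$, corresponding edges of $\mathbf q$ and $\mathbf p$ are parallel, so $\mathbf q\in\ker\mathbf R$. Each list member therefore comes from a motion that matches $\hat{\mathbf p}$ on at least $k$ agents. This gives $\Lambda^{\rm ex}(k)\le\Lambda(k)$.

Conversely, let $\Lambda(k)$ distinct motions $f_a(\xi)=\theta_a\xi+t_a$ each match a vector $\mathbf x$ on $k$ agents. Choose $\mu>0$ with $1+\mu\theta_a>0$ for all $a$. The configurations $\mathbf q_a[i]=\mathbf p[i]+\mu f_a(\mathbf p[i])$ are distinct members of $\mathcal L_k^{\rm ex}(\mathbf p+\mu\mathbf x)$. ∎

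**Remark 3.** In the setting of part 1, lists of size $L$ suffice exactly when $s<\frac L{L+1}(n-d)$. Linearization thus overstates the threshold by $\frac12$, for every $L$ and $d$. The restriction $k\ge d+1$ is needed. If $k=d$ and $\hat{\mathbf p}=\mathbf p$, each of the $\binom nd$ reflections in a hyperplane through $d$ agents gives another candidate.

### C. Non-Generic Configurations

For infinitesimally rigid networks, the uniqueness bound of [1, Thm. 1] depends on the positions only through collinearity. List sizes behave differently.

**Theorem 4.** *Consider linearized distances or bearings in the plane.*

1. *For all integers $k\ge2$ and $m\ge1$, there is a configuration of $n=4k^4m^2$ agents, no three collinear, such that $\Lambda(k)\ge n^{3/2}/(8k^3)$ for every graph $\mathcal G$.*
2. *Every infinitesimally rigid network with no three collinear agents has $\Lambda(k)=O(n^{3/2})$ for $k\ge3$, with an absolute implied constant.*

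*Proof.* See the appendix. ∎

## VI. NUMERICAL EXAMPLE

The table evaluates Theorems 1 and 3 for $n=13$ and $d=3$, the size of the example in [1]. The configuration is assumed generic, and the network rigid in the sense that each theorem requires. The entry marked with an asterisk comes from Remark 3.

| Maximum number of errors $s$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| Linearized distances | 1 | 1 | 2 | 2 | 4 | 6 | 20 |
| Exact distances | 1 | 2 | 2 | 3 | 5 | 10 | ≥ 287* |
| Bearings | 1 | 1 | 2 | 2 | 3 | 4 | 6 |

Even if nine of the thirteen agents are spoofed, exact distances leave at most ten possible configurations. On the other hand, uniqueness can fail at five errors, which the linearized model does not detect. Section VI of [1] reports unique recoverability of up to six errors in its 13-agent network. By Remark 2 with $L=1$, this cannot hold for all error vectors.

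## VII. CONCLUSIONS

We determined the exact trade-off between the number of localization errors and the number of candidate explanations in generic rigid networks. A list of $L$ candidates raises the correctable fraction from $1/2$ to $L/(L+1)$ as $n$ grows. The precise thresholds are given by (9) and Remark 3, and explicit errors show that no method can pass them.

The constant in Theorem 2 depends on the network, and we have not estimated it. Finding its size for randomly deployed agents would show how much noise these short lists can tolerate.

## APPENDIX: PROOF OF THEOREM 4

Multiplication by $J$ converts planar bearing motions into distance motions, so it suffices to treat bearings. We use the correspondence between planar motions and points on lines in space, as in [19], [20]. The idea of obtaining many incidences from lines on a quadric appears in [21].

*Part 2.* Represent $f(h)=\theta h+t$ by $(t,-\theta)\in\mathbb R^3$. By (8), the motions that match $\mathbf x$ at agent $i$ form a line with direction $(\mathbf p[i],1)$. Any three of these directions are independent. For $k\ge3$, every list member is therefore a *joint*, meaning a point on three of the lines with independent directions. Guth and Katz [22] proved that $n$ lines in $\mathbb R^3$ have $O(n^{3/2})$ joints.

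*Part 1.* We construct lines with many points of multiplicity $k$, and then convert them into a configuration.

*Step 1: the lines.* Index the $n=4k^4m^2$ agents by the integer triples $i=(a,b,c)$ with

$$1\le a\le k,\qquad 1\le b\le2k^2m,\qquad 1\le c\le 2km.$$

Associate with them the distinct lines

$$\ell_i=\{(\alpha,\beta,\gamma)\in\mathbb R^3:\ \alpha+a\beta=b,\ \ \beta+a\gamma=c\}.$$

Let $\Gamma$ be the set of integer points in $[1,k^2m]\times[1,km]\times[1,m]$. Each point of $\Gamma$ lies on $k$ of the lines, one for each value of $a$. Also $|\Gamma|=k^3m^3=n^{3/2}/(8k^3)$.

*Step 2: lifting to a quadric.* The map

$$\nu(\alpha,\beta,\gamma)=(1,\alpha,\beta,\gamma,\beta^2-\alpha\gamma)$$

takes values in the zero set of the non-degenerate quadratic form $F(u)=u_0u_4-u_2^2+u_1u_3$ on $\mathbb R^5$. On $\ell_i$, we have $\beta^2-\alpha\gamma=c\beta-b\gamma$, so $\nu$ is affine there. Hence $\nu(\ell_i)$ spans a two-dimensional subspace $P_i$ on which $F$ vanishes. These subspaces are distinct.

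No three of the $P_i$ lie in a three-dimensional subspace. Otherwise $F$ would vanish on three distinct planes of that subspace, and hence on all of it. This is impossible for a non-degenerate form in five variables.

*Step 3: choosing directions.* For a linear functional $\lambda$ on $\mathbb R^5$ and a basis $u_i,u_i'$ of $P_i$, put

$$w_i=\lambda(u_i')u_i-\lambda(u_i)u_i'.$$

This vector spans $P_i\cap\ker\lambda$ whenever $\lambda$ is non-zero on $P_i$. We claim that any three of the $w_i$ are independent for generic $\lambda$. Since they depend linearly on $\lambda$, it suffices to find one suitable functional for each triple, say $P_1,P_2,P_3$.

For generic $v_j\in P_j$, the space $P_1+\operatorname{span}\{v_2,v_3\}$ has dimension four. If it did not, its dimension would be at most three for all choices. Then $P_1+\operatorname{span}\{v_2\}=P_1+P_3$ for every $v_2\in P_2\setminus P_1$, contradicting Step 2. The same holds with the indices permuted. Thus $v_1,v_2,v_3$ are independent, and their span contains none of $P_1,P_2,P_3$. Choose $\lambda$ vanishing on this span but on none of the three subspaces. Each $w_j$ is then a non-zero multiple of $v_j$, which proves the claim.

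*Step 4: projection.* Fix a generic $\lambda$. The vectors $\bar\nu(g)=\nu(g)/\lambda(\nu(g))$, $g\in\Gamma$, are well defined and distinct. A generic linear map $\pi:\mathbb R^5\to\mathbb R^3$ keeps them distinct, keeps every three of the $w_i$ independent, and gives each $\pi(w_i)$ a non-zero last coordinate. Define $\mathbf p[i]$ by requiring $(\mathbf p[i],1)$ to be a multiple of $\pi(w_i)$. No three agents are collinear.

For $g\in\Gamma$, let $f_g$ be the motion represented by $(t,-\theta)=\pi(\bar\nu(g))$. If $g,g'\in\ell_i$, then $\bar\nu(g)-\bar\nu(g')$ lies in $P_i\cap\ker\lambda$, so it is a multiple of $w_i$. By (8), $f_g(\mathbf p[i])=f_{g'}(\mathbf p[i])$. Let $\mathbf x[i]$ be this common value, or zero if $\ell_i$ misses $\Gamma$.

Each of the $|\Gamma|$ distinct motions now matches $\mathbf x$ on at least $k$ agents. They give distinct members of $\mathcal L_k(\mathbf x)$ for every graph $\mathcal G$. ∎
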